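\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\Gc}{\Gamma_{\mathrm{c}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tI}{\widetilde I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Order of the Reflected Euler Scheme for Quadratic Mean Field Games on Polygons with Re-entrant Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

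\begin{document}
\maketitle

\begin{abstract}
We determine the time-step error of specularly reflected Euler particles for mean field games (MFGs) on polygons. The Hamiltonian is quadratic, the coupling is local, all walls reflect, and the particles follow the exact drift of a bounded equilibrium that is smooth in time. This drift may be unbounded at a re-entrant corner. If the largest interior angle $\omega$ exceeds $\pi$, we prove that the density error divided by $\Delta t^{\pi/\omega}$ converges in $L^1$, and we identify the limit. It is generated by a singularity at each widest corner, whose strength combines the corner coefficients of the density and of the value function. The order is exactly $\pi/\omega$, or $2/3$ at a door jamb, whenever one of these strengths is nonzero at the final time. For a stationary equilibrium this holds as soon as the drift is unbounded at a widest corner. On convex polygons the order is one, up to logarithms. We then add two operations to the step, a random flip across the corner bisector and an acceptance test that replaces the drift. The modified scheme has order one, up to logarithms, on every polygon, with asymptotically two proposals per step. Neither operation suffices alone.
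\end{abstract}

\tableofcontents

\section{Introduction}

A crowd moving through a floor plan can be described by a mean field game \cite{LasryLions}, in which a backward Hamilton--Jacobi--Bellman (HJB) equation supplies the drift of a forward Fokker--Planck (FP) equation. Wang and Peng \cite{WangPeng} solve the HJB equation on a scattered cloud and prove convergence of that stage on polygons, re-entrant corners included. Their forward stage takes an Euler--Maruyama step and reflects it specularly at each wall it meets, so that a step is a short billiard path. They do not analyze its error. We ask which order this step has at the corners that their HJB theory admits, under the drift that the game itself produces there.

On smooth domains the answer is known. Bossy, Gobet and Talay \cite{BGT} proved weak order one for the symmetrized Euler scheme, and Leimkuhler, Sharma and Tretyakov \cite{LST} did so for a version with bounded increments. On nonsmooth domains, Burdzy and Chen \cite{BurdzyChen} proved convergence of other discrete approximations of reflected Brownian motion, without rates. Bras and Kohatsu-Higa \cite{BrasKH} simulate reflected processes in a single wedge by a different algorithm, built on the wedge transition density. We know of no published rate for the specular step at a re-entrant corner. Table~\ref{tab:rates} compares the results.

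Two effects meet at a corner of angle $\omega>\pi$. Put $\nu=\pi/\omega$. The heat kernel of a wedge is the sum of a geometric part and a diffracted part, a splitting that goes back to Sommerfeld and Carslaw (see \cite{CheegerTaylor} for waves on cones), and billiard paths produce only the first. In addition, the optimal drift grows like $r^{\nu-1}$ at distance $r$ from the vertex, and the Euler step freezes it. At $r\sim\sqrt{\Delta t}$, both effects perturb one step by a relative amount $\Delta t^{\nu/2}$. The equilibrium drift is therefore exactly as singular as it must be to enter the leading error.

\begin{table}[htbp]
\centering\footnotesize
\caption{Rates for reflection schemes. TV: total variation. $^\dagger$Up to logarithms. The last three rows assume (H1)--(H2).}\label{tab:rates}
\begin{tabular}{lllll}
\toprule
Step & Domain & Drift & Error & Order\\
\midrule
Symmetrized Euler \cite{BGT} & $C^5$ & smooth & weak & $1$\\
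Symmetrized random walk \cite{LST} & $C^4$ & smooth & weak & $1$\\
Specular Euler (Theorem~\ref{thm:euler}) & convex polygon & equilibrium & TV & $1^\dagger$\\
Specular Euler (Theorem~\ref{thm:euler}) & non-convex polygon & equilibrium & TV & $\pi/\omega$, sharp\\
Flip and accept (Theorem~\ref{thm:cure}) & any polygon & equilibrium & TV & $1^\dagger$\\
\bottomrule
\end{tabular}
\end{table}

Several ideas used below come from elsewhere. Expansions of the weak error originate with Talay and Tubaro \cite{TalayTubaro}. In finite elements, the spreading of a corner error through the domain is the pollution effect \cite{BlumRannacher}, and local modifications that remove it are studied in \cite{ERW}. Our correctors follow the method of compound asymptotic expansions \cite{MNP}. The Hopf--Cole form of a quadratic MFG is used in \cite{Gueant}, and reweighting a free step by the exponential of the value function is the optimal policy of linearly solvable control \cite{Todorov}.

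\paragraph{Contributions.}
All results concern a purely reflecting polygon and the exact value function of an equilibrium satisfying (H1)--(H2).
\begin{enumerate}
\item \textbf{The leading error.} On a non-convex polygon the density error is $\Delta t^{\nu}e+o(\Delta t^\nu)$ in $L^1$. The function $e$ solves the FP equation with a prescribed singularity at the widest corners. No truncation or smoothing of the drift is used.
\item \textbf{A criterion for sharpness.} The strength of the singularity involves two constants $\kappa$ and $\widetilde\kappa$ that depend on the angle alone. We prove $\widetilde\kappa>2\kappa>0$. This rules out cancellation of the two effects at a stationary equilibrium.
\item \textbf{A step of order one up to logarithms.} A flip with an explicit probability and an acceptance test restore this order for all angles below $2\pi$. With either one omitted, the order falls back to $\nu$ on some equilibria.
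\end{enumerate}

\section{Eulerian and Lagrangian formulations}

Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon, possibly with holes. Let $\Gc$ be its set of vertices, with interior angles $\omega_v\in(0,2\pi)\setminus\{\pi\}$, and put
\[
\nu_v:=\pi/\omega_v,\qquad \nu:=\min\{1,\min_v\nu_v\}\in(\tfrac12,1],\qquad
\Gamma_*:=\{v:\nu_v=\nu\},\qquad \rho:=\operatorname{dist}(\cdot,\Gc).
\]
Thus $\nu=1$ exactly when $\Omega$ is convex. Fix $r_0<1/8$ so that the balls $B(v,4r_0)$ are disjoint and $\Omega$ coincides in each with a wedge $W_v=\{0<\theta<\omega_v\}$, in polar coordinates $(r,\theta)$ at $v$. Write $h_\mu:=r^\mu\cos\mu\theta$. Let $\eta(r)\in[0,1]$ be smooth, equal to $1$ for $r\le r_0/4$ and to $0$ for $r\ge r_0/2$.

We consider
\begin{equation}\label{eq:mfg}
-\partial_tu-\tfrac12\Delta u+\tfrac12|\nabla u|^2=V,\qquad
\partial_tm=\cA m:=\tfrac12\Delta m+\diver(m\nabla u),\qquad V:=F(t,x,m(t,x)),
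\end{equation}
on $[0,T]\times\Omega$, with the Neumann condition for $u$ and zero flux for $m$. A constant noise level $\sigma$ reduces to this case on replacing $t$ by $\sigma^2t$ and $u$ by $u/\sigma^2$.

\paragraph{Standing hypotheses.}
\begin{enumerate}
\item[(H1)] \emph{Coupling.} $F$ is smooth on $[0,T]\times(\overline\Omega\setminus\Gc)\times\R$, and each $\rho^{j}\partial_t^iD_x^j\partial_m^lF$ is bounded for bounded $m$.
\item[(H2)] \emph{Equilibrium.} $u,m\in C^\infty([0,T];H^1(\Omega)\cap L^\infty(\Omega))$ solve \eqref{eq:mfg} weakly, and $m(t)$ is a probability density.
\end{enumerate}
Any $F$ that is smooth up to the vertices satisfies (H1), and no monotonicity in $m$ is needed. We call an equilibrium \emph{stationary} if $\nabla u$ does not depend on time and $m$ is proportional to $e^{-2u}$.

The functions $w:=e^{-u}$ and $z:=m/w$ satisfy the Neumann condition and
\begin{equation}\label{eq:hc}
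\partial_tw+\tfrac12\Delta w=Vw,\qquad \partial_tz-\tfrac12\Delta z+Vz=0.
\end{equation}
For any smooth $\zeta$ we have
\begin{equation}\label{eq:conj}
\cA(w\zeta)=\tfrac12(w\Delta\zeta-\zeta\Delta w),\qquad
(\partial_t-\cA)(w\zeta)=w\,(\partial_t-\tfrac12\Delta+V)\zeta .
\end{equation}
Spatial regularity follows from the hypotheses. The next lemma is a pointwise form of the classical corner expansion \cite{Grisvard}, and is proved in Appendix~\ref{app:reg}.

\begin{lemma}[Corner expansion]\label{lem:reg}
Let $f\in\{w,z\}$. Then $f$ is smooth on $[0,T]\times(\overline\Omega\setminus\Gc)$, and $|\partial_t^iD^j\Delta f|+|\partial_t^iD^jV|\le C_{ij}\rho^{-j}$ for all $i,j\ge0$. For $r\le r_0$ at each vertex,
\[
f=f(t,v)+\sum_{\mu\in\nu_v\mathbb N,\ 0<\mu<2}f_\mu(t)h_\mu+f^\flat,\qquad
|\partial_t^iD^jf^\flat|\le C_{ij}\,r^{2-j}\log(1/r),
\]
with coefficients smooth in $t$. The statements about $f$ also hold for each Neumann eigenfunction of $\Delta$.
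\end{lemma}

In particular,
\begin{equation}\label{eq:der}
|D^jf|\le C_j\rho^{\nu-j},\qquad j\ge1,\quad f\in\{w,z,u,m\}.
\end{equation}
When $\nu_v<2$, define the \emph{corner coefficient} $k_v[f]$ by $f=f(t,v)+k_v[f](t)\,h_{\nu_v}+o(r^{\nu_v})$. Since $2\nu_v>1$, the drift $b:=-\nabla u$ is unbounded at a re-entrant vertex exactly when $k_v[u]\neq0$.

\paragraph{Particle representation.}
Let $\tau=\Delta t:=T/N$, $t_n:=n\tau$ and $\eps:=\sqrt\tau$. Write $R_\Gamma(x,x+\xi)$ for the position at time one of the billiard in $\Omega$ that starts at $x$ with velocity $\xi$. It is defined for almost every $(x,\xi)$. With independent standard Gaussian vectors $Z_n$, the particle step of \cite{WangPeng} at the exact drift is
\begin{equation}\label{eq:euler}
X_{n+1}=R_\Gamma(X_n,X_n+\xi_n),\qquad \xi_n:=\tau b(t_n,X_n)+\eps Z_n,\qquad X_0\sim m(0).
\end{equation}
We denote the density of $X_n$ by $M_n$. Put $L:=\log(1/\tau)$. We write $a\lesssim a'$ if $a\le CL^Ca'$ for small $\tau$, with $C$ independent of $\tau$ and $n$.

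\section{Particle steps near a corner}

\subsection{Wedge quantities}

Repeated reflection unfolds $W_v$ onto the surface $\{r>0,\ \theta\in\R\}$. Functions extend evenly across the walls, and billiard paths become straight segments. The driftless step of unit variance is then $Pf(y)=\E f(y+Z)$, where the angle changes by less than $\pi$ along the segment. Hence, for $\mu\in\nu_v\mathbb N$,
\[
P(f(r)\cos\mu\theta)=(K_\mu f)(r)\cos\mu\theta,
\]
where, for any real $\mu$,
\[
K_\mu(r,s):=e^{-(r^2+s^2)/2}\tI_\mu(rs),\qquad
\tI_\mu(x):=\frac1\pi\int_0^\pi e^{x\cos\alpha}\cos\mu\alpha\dd\alpha .
\]
Kernels on $(0,\infty)$ act with respect to $s\dd s$, and $\langle\cdot,\cdot\rangle$ is the corresponding pairing. Reflected Brownian motion acts on the same mode by the semigroup with kernel
\[
Q_t(r,s):=t^{-1}e^{-(r^2+s^2)/(2t)}I_\mu(rs/t),
\]
where $I_\mu$ is the modified Bessel function. We use the classical formulas \cite[Secs.~6.22, 13.2 and 13.3]{Watson}
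\begin{gather}
\tI_\mu(x)-I_\mu(x)=\frac{\sin\mu\pi}{\pi}\int_0^\infty e^{-x\cosh y-\mu y}\dd y\qquad(x>0),\label{eq:schlafli}\\
Q_tr^\mu=r^\mu\quad(\mu>-1),\qquad \int_0^\infty Q_t(r,s)\dd t=\frac1\mu\Big(\frac sr\Big)^\mu\quad(\mu>0,\ s<r).\label{eq:weber}
\end{gather}
For $\mu>0$, \eqref{eq:schlafli} gives $|K_\mu-Q_1|\le Ce^{-(r^2+s^2)/2}$. A function has \emph{Gaussian decay} if it is bounded by $Ce^{-cr^2}$ for some $c>0$. By \eqref{eq:schlafli}, both
\[
g:=(K_\mu-Q_1)r^\mu\qquad\text{and}\qquad \widetilde g:=\mu g-rg'
\]
have Gaussian decay. Scaling gives $\E h_\mu(y+\lambda Z)=h_\mu(y)+\lambda^\mu g(r/\lambda)\cos\mu\theta$. Evaluating and differentiating at $\lambda=1$, we obtain
\begin{equation}\label{eq:defects}
(P-I)h_\mu=g\cos\mu\theta,\qquad \E[\nabla h_\mu(y+Z)\cdot Z]=\widetilde g\cos\mu\theta .
\end{equation}
The first defect will come from the density and the second from the drift.

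\begin{lemma}[Corner correctors]\label{lem:corr}
Let $\mu>0$, and let $K$ be a kernel with $|K|\le|K_\mu|$ and $|K-Q_1|\le Ce^{-(r^2+s^2)/2}$. Then $|K|^j1\to0$ pointwise. If $f$ has Gaussian decay, then $\chi:=\sum_{j\ge0}K^jf$ converges absolutely, is bounded, solves $\chi-K\chi=f$, and satisfies
\[
\chi(r)=\kappa[f]\,r^{-\mu}+O(e^{-cr})\quad(r\ge1),\qquad
\kappa[f]:=\mu^{-1}\langle r^\mu,f+(K-Q_1)\chi\rangle .
\]
\end{lemma}

\begin{proof}[Sketch]
The kernel $|K|$ is that of a killed recurrent walk, which bounds the series. Poisson summation replaces $\sum_lQ_l$ by the integral in \eqref{eq:weber}. The full proof is in Appendix~\ref{app:corr}.
\end{proof}

For $K=K_\mu$, write $\chi$ and $\widetilde\chi$ for the correctors of $g$ and $\widetilde g$, and set $\kappa_\mu:=\kappa[g]$ and $\widetilde\kappa_\mu:=\kappa[\widetilde g]$.

\begin{proposition}[The corner constants]\label{prop:const}
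If $\frac12<\mu<1$, then $\widetilde\kappa_\mu>2\kappa_\mu>0$.
\end{proposition}

\begin{proof}[Sketch]
The difference $\widetilde\kappa_\mu-2\kappa_\mu$ is a positive integral of the increments of $r^\mu(r^\mu+\chi)$. This function increases, by an intertwining of $K_\mu$ with $K_{1-\mu}$. The full proof is in Appendix~\ref{app:const}.
\end{proof}

\subsection{Step construction}\label{sec:step}

At a re-entrant vertex, \eqref{eq:schlafli} gives $0<I_{\nu_v}<\tI_{\nu_v}$ on $(0,\infty)$, so that
\begin{equation}\label{eq:p}
p_v(x):=\frac12\Big(1-\frac{I_{\nu_v}(x)}{\tI_{\nu_v}(x)}\Big)\in\big(0,\tfrac12\big).
\end{equation}
Consider a step from $x$ to $y=R_\Gamma(x,x+\xi)$ for which $|x-v|$, $|y-v|$ and $|\xi|$ are all below $r_0$. The \emph{flip} replaces $y$, with probability $p_v(|x-v||y-v|/\tau)$, by its mirror image $y^*$ in the bisector of $W_v$. Other steps are left unchanged.

\begin{algorithm}[htbp]
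\footnotesize\DontPrintSemicolon
\KwIn{Position $x=X_n$, step $\tau$, value function $u(t_{n+1},\cdot)$.}
\KwOut{Position $X_{n+1}=y$.}
\Repeat{$y$ is accepted}{
Draw a standard Gaussian $Z$ and set $y\leftarrow R_\Gamma(x,x+\sqrt\tau Z)$\;
Apply the flip\;
Accept $y$ with probability $\min\{1,\frac12e^{u(t_{n+1},x)-u(t_{n+1},y)}\}$\;
}
\caption{Flip-and-accept step.}\label{alg}
\end{algorithm}

The mirror multiplies $\cos j\nu_v\theta$ by $(-1)^j$. On the wedge, the flipped step of unit variance therefore acts on the mode $\mu=j\nu_v$ by the kernel
\begin{equation}\label{eq:Khat}
\widehat K_\mu=K_\mu\quad(j\text{ even}),\qquad \widehat K_\mu(r,s)=(1-2p_v(rs))K_\mu(r,s)\quad(j\text{ odd}).
\end{equation}
For $j=1$ this is exactly $Q_1$. The function $\tI_{\nu_v}$ is positive and continuous on $[0,\infty)$ and is asymptotic to $I_0$, so $\tI_{\nu_v}\ge cI_0$. With \eqref{eq:schlafli} this gives $p_v(x)I_0(x)\le Ce^{-x}$. As $|\tI_\mu|\le I_0$, every $\widehat K_\mu$ with $\mu>0$ satisfies the hypotheses of Lemma~\ref{lem:corr}. At convex vertices we set $\widehat K_\mu:=K_\mu$.

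\section{Convergence at the equilibrium drift}

For a vertex with $\nu_v<2$, define the \emph{strength} and its singular function by
\begin{equation}\label{eq:q}
\begin{aligned}
q_v(t)&:=\kappa_{\nu_v}k_v[m](t)+\widetilde\kappa_{\nu_v}\,m(t,v)\,k_v[u](t),\\
Y_v&:=\frac{q_v(t)}{w(t,v)}\,\eta\,\big(r^{-\nu_v}\cos\nu_v\theta-\nu_vk_v[u](t)\log r\big).
\end{aligned}
\end{equation}
Let $S_v:=(\partial_t-\frac12\Delta+V)Y_v$, computed pointwise in $\Omega$. Since $Y_v$ is harmonic near $v$, we have $|S_v|\le Cr^{-\nu_v}$. If $\nu<1$, the sums $Y:=\sum_{v\in\Gamma_*}Y_v$ and $S:=\sum_{v\in\Gamma_*}S_v$ belong to $C([0,T];L^2)$. Let $Y^{\mathrm{reg}}\in C([0,T];L^2)$ be the mild solution of the Neumann problem
\[
(\partial_t-\tfrac12\Delta+V)Y^{\mathrm{reg}}=S,\qquad Y^{\mathrm{reg}}(0)=Y(0),
\]
and put $e:=w(Y-Y^{\mathrm{reg}})$. By \eqref{eq:conj}, $e$ solves the FP equation off the vertices, with $e(0)=0$.

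\begin{theorem}[Error of the specular Euler scheme]\label{thm:euler}
Assume \textup{(H1)--(H2)}, and let $M_n$ be the densities of \eqref{eq:euler}.
\begin{enumerate}
\item[(i)] If $\Omega$ is convex, then $\max_{n\le N}\|M_n-m(t_n)\|_{L^1}\lesssim\tau$.
\item[(ii)] If $\Omega$ is not convex, then $\|M_N-m(T)-\tau^\nu e(T)\|_{L^1}=o(\tau^\nu)$ as $\tau\to0$. Near each $v\in\Gamma_*$,
\begin{equation}\label{eq:esing}
e(T)=q_v(T)\,r^{-\nu}\cos\nu\theta+O(\log(1/r)).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
The scheme is an $L^1$ contraction, so it suffices to build an approximate solution. The correctors $\chi$ and $\widetilde\chi$ cancel the defects \eqref{eq:defects}, and their tails produce $q_v$. The next defect has the critical size. The logarithm in \eqref{eq:q} makes its mass vanish, and the walk then averages it out. The full proof is in Appendix~\ref{app:euler}.
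\end{proof}

\begin{corollary}[Exact order]\label{cor:sharp}
Assume \textup{(H1)--(H2)}, and let $q_v(T)\ne0$ for some $v\in\Gamma_*$. Then $\tau^{-\nu}\|M_N-m(T)\|_{L^1}$ has a positive finite limit, and $\tau^{-\nu}\int(M_N-m(T))f$ has a nonzero limit for some $f\in C_c^\infty(\Omega)$. This applies to every stationary equilibrium whose drift is unbounded at some $v\in\Gamma_*$.
\end{corollary}

\begin{proof}
By \eqref{eq:esing}, $e(T)\neq0$. At a stationary equilibrium $m(v)>0$ and $k_v[m]=-2m(v)k_v[u]$. Hence $q_v=(\widetilde\kappa_\nu-2\kappa_\nu)m(v)k_v[u]$, and Proposition~\ref{prop:const} applies.
\end{proof}

\begin{theorem}[Error of the flip-and-accept scheme]\label{thm:cure}
Assume \textup{(H1)--(H2)}, and let $\widehat M_n$ be the densities generated by Algorithm~\ref{alg} from $m(0)$. Then
\[
\max_{n\le N}\|\widehat M_n-m(t_n)\|_{L^1}\lesssim\tau .
\]
The expected number of proposals per step tends to $2$ as $\tau\to0$, uniformly in the position and in $n$.
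\end{theorem}

\begin{proof}[Sketch]
In the variable $z$, the step is a multiplication followed by the driftless flipped step, and no gradient of $u$ appears. The flip removes the defect of the first mode. The other defects above the target size have nonzero angular frequency, and their correctors are $O(\tau)$ in $L^1$. The full proof is in Appendix~\ref{app:cure}.
\end{proof}

\begin{proposition}[Both operations are needed]\label{prop:both}
Let $\Omega$ be non-convex.
\begin{enumerate}
\item[(i)] Assume \textup{(H1)--(H2)}, and apply the flip to each step of \eqref{eq:euler}. Then Theorem~\ref{thm:euler}\textup{(ii)} holds with $q_v=\widehat\kappa_\nu\,m(t,v)k_v[u]$, where $\widehat\kappa_\nu>0$ depends only on $\nu$.
\item[(ii)] Algorithm~\ref{alg} without the flip has order exactly $\nu$ for some equilibrium satisfying \textup{(H1)--(H2)}.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:both}. By (i), the singular drift limits the order even after the first mode of the driftless step has been made exact.

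\section{An exact game on a floor plan}

Take the two rooms of \cite[Sec.~5.1]{WangPeng},
\[
\Omega=(0,5)\times(0,3)\setminus\big([2,3]\times[0,1]\cup[2,3]\times[2,3]\big),
\]
whose four jambs have $\nu=2/3$. We adapt the source-free construction of \cite[Sec.~5.3]{WangPeng} so that it is singular at one jamb $v$. For any coupling constant $\gamma$, set
\[
w:=1+\eta h_{2/3},\qquad u^*:=-\log w,\qquad m^*:=\frac{w^2}{\int_\Omega w^2},\qquad
F(x,m):=\frac{\Delta w}{2w}+\gamma\,(m-m^*(x)).
\]
Then $(u^*,m^*)$ is a stationary equilibrium satisfying (H1)--(H2), with $k_v[u^*]=-1$. Particles that start from $m^*$ and follow \eqref{eq:euler} have, at any fixed time $T>0$, an $L^1$ error asymptotic to a positive multiple of $\Delta t^{2/3}$. With Algorithm~\ref{alg} the error is $O(\Delta t)$ up to logarithms. The same construction at a widest vertex shows that the exponent $\nu$ is attained on every non-convex polygon. These statements follow from the theorems, and we report no computations.

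\section{Conclusion}

For time-smooth equilibria of quadratic MFGs on reflecting polygons, the widest re-entrant angle sets the order of the specular Euler step. Missing diffraction and the frozen singular drift contribute at that order, and they cannot cancel at a stationary equilibrium. Algorithm~\ref{alg} removes both while keeping a uniform time step.

We have isolated the time step. The errors of the discrete HJB solve, of the finite ensemble and of the density estimate are not included, and neither is their feedback through the coupling. Absorbing exits, non-quadratic Hamiltonians and data that violate (H2) at $t=0$ or $t=T$ are not covered. We have not tried to remove the logarithms.

\appendix

\section{Corner constructions}

\subsection{Proof of Lemma~\ref{lem:reg} (corner expansion)}\label{app:reg}

By (H2) and \eqref{eq:hc}, $f$ and $\Delta f$ belong to $C^\infty([0,T];L^\infty)$. For a small fixed $c$, a ball $B(x,c\rho(x))$ meets at most one side. Rescale it to unit size. The $W^{2,p}$ estimate for the Neumann problem bounds all time derivatives of $w$ and $z$ in $C^{1,1/2}$ on a smaller ball, uniformly in $x$. By (H1) and \eqref{eq:hc}, the same bound holds for the time derivatives of $V$ and $\Delta f$. Iterating with the Schauder estimates gives the smoothness and the bounds on $\Delta f$ and $V$.

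At a vertex, pass to the variable $\zeta=(re^{i\theta})^{\nu_v}$ and reflect evenly. This turns $f$ into a bounded even function $\widetilde f$ on a punctured disc, with $|\Delta\widetilde f|\le C|\zeta|^{p-2}$ and $p:=2/\nu_v$. Let $J$ be the largest integer below $p$, and put
\[
U(\zeta):=\frac1{2\pi}\int\Big(\log|1-\zeta/y|+\operatorname{Re}\sum_{j=1}^J\frac{\zeta^j}{jy^j}\Big)\Delta\widetilde f(y)\dd y .
\]
The region $|y|\le2|\zeta|$ contributes $O(|\zeta|^p)$ by scaling, because $J<p$. Elsewhere the kernel is $O(|\zeta/y|^{J+1})$, and $J+1\ge p$. Hence $U=O(|\zeta|^p\log(1/|\zeta|))$. The function $\widetilde f-U$ is bounded, even and harmonic, so its singularity is removable. Its Taylor polynomial of degree $J$ gives the expansion with $f^\flat=O(r^2\log(1/r))$.

The coefficients and the remainder depend linearly and boundedly on $(f,\Delta f)\in L^\infty\times L^\infty$, so they may be differentiated in time. The bounds on $D^jf^\flat$ follow from the rescaled Schauder estimates, since $f^\flat$ satisfies the Neumann condition and $\Delta f^\flat=\Delta f$.

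On a bounded planar Lipschitz domain the Neumann semigroup satisfies
\begin{equation}\label{eq:ultra}
\|e^{t\Delta/2}\|_{L^2\to L^\infty}\le Ct^{-1/2},\qquad 0<t\le T
\end{equation}
\cite[Thm.~2.4.4]{Davies}. Eigenfunctions are therefore bounded, and the same proof applies to them. \qed

\subsection{Proof of Lemma~\ref{lem:corr} (corner correctors)}\label{app:corr}

\emph{The series.} Let $\alpha\in(-\pi,\pi)$ be the angle of $(r,0)+Z$. For large $r$, the event $\alpha\in[1/r,2/r]$ has probability bounded below. With continuity for bounded $r$, this gives
\[
1-|K|1\ \ge\ \E[1-|\cos\mu\alpha|]\ \ge\ c(1+r)^{-2}.
\]
The kernel $K_0\ge|K|$ is that of the modulus of a planar Gaussian walk. Thus $|K|$ describes this walk with killing, at a rate bounded below on the unit disc. The walk is recurrent, so $|K|^j1\to0$. Since $|f|\le C(1-|K|1)$, telescoping gives $\sum_j|K|^j|f|\le C$.

\emph{The far field.} The function $f_1:=f+(K-Q_1)\chi$ has Gaussian decay, and $\chi=f_1+Q_1\chi$. The bound $|I_\mu(x)|\le C|x|^\mu e^{|\operatorname{Re}x|}$ gives
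\begin{equation}\label{eq:Qbound}
|Q_t(r,s)|\le C(rs)^\mu|t|^{-1-\mu}e^{-(r-s)^2/(3|t|)},\qquad|\arg t|\le\pi/4 .
\end{equation}
In particular $Q_l1\to0$ pointwise, so $\chi=f_1+\sum_{l\ge1}Q_lf_1$.

Let $r\ge1$ and $s\le r/2$. In $\int_0^\infty Q_t(r,s)e^{2\pi ijt}\dd t$, $j\ne0$, rotate the contour to $\arg t=\pm\pi/4$, with the sign of $j$. By \eqref{eq:Qbound} the integral is $O(e^{-cr\sqrt{|j|}})$. Poisson summation and \eqref{eq:weber} give
\[
\sum_{l\ge1}Q_l(r,s)=\mu^{-1}(s/r)^\mu+O(e^{-cr}).
\]
For $s>r/2$ the sum is at most $C(rs)^\mu$, and the decay of $f_1$ makes this range contribute $O(e^{-cr})$. Integrating against $f_1$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:const} (the corner constants)}\label{app:const}

By \eqref{eq:schlafli}, the kernels $K_\mu-Q_1$, $K_\mu$ and $K_{1-\mu}$ are positive. So $g>0$, and $K_\mu^jr^\mu$ increases to $H:=r^\mu+\chi$. The kernels are symmetric, so for $f$ of Gaussian decay
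\[
\mu\kappa[f]=\langle r^\mu,f\rangle+\Big\langle g,\sum_jK_\mu^jf\Big\rangle=\langle H,f\rangle .
\]
In particular $\kappa_\mu>0$.

An integration by parts in $\alpha$ gives
\[
\tI_\lambda'(x)+\frac\lambda x\tI_\lambda(x)=\tI_{1-\lambda}(x)+\frac{\sin\lambda\pi}{\pi x}e^{-x}.
\]
Let $\mathsf Df:=r^{-\mu}(r^\mu f)'$. Use this identity with $\lambda=\mu$ to differentiate $K_\mu f$, and with $\lambda=1-\mu$ to integrate $K_{1-\mu}\mathsf Df$ by parts. The result is
\[
\mathsf DK_\mu f(r)=K_{1-\mu}\mathsf Df(r)+\frac{\sin\mu\pi}{\pi}\int_0^\infty\Big(1+\frac sr\Big)e^{-(r+s)^2/2}f(s)\dd s .
\]
It holds when $f$ and $rf'$ are continuous and bounded by a polynomial, a class preserved by $K_\mu$. By induction $\mathsf DK_\mu^jr^\mu>0$ for all $j$. Hence $r^\mu H$ is nondecreasing, and it is not constant. Therefore
\[
\mu(\widetilde\kappa_\mu-2\kappa_\mu)=\langle H,(\mu-2)g-rg'\rangle
=-\int_0^\infty r^\mu H\,(r^{2-\mu}g)'\dd r=\int_0^\infty r^{2-\mu}g\dd(r^\mu H)>0.
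\]
\qed

\section{Proofs for the error analysis}

Let $\cT_n$ be the linear map with $M_{n+1}=\cT_nM_n$. It is a contraction of $L^1(\Omega)$. Put
\[
\delta:=\eps L,\qquad \ell:=\eps L^A,\qquad A:=3/(1-\nu)\ \text{ if }\nu<1,\qquad A:=2\ \text{ if }\nu=1 .
\]
We call $\{\rho\ge\ell\}$ the \emph{outer zone} and the components of $\{\rho<\ell\}$ the \emph{inner zones}. The symbol $O(\tau^\infty)$ means $O(\tau^j)$ for every $j$. All estimates are uniform in $n$, and functions are evaluated at $t_n$ unless stated otherwise.

\subsection{Consistency of one step}\label{app:cons}

\emph{Long steps.} Where $\eps|b|\le1$, the event $|\xi_n|>\delta$ has probability $O(\tau^\infty)$. By \eqref{eq:der}, the remaining set is empty for small $\tau$ if $\nu=1$. Otherwise it has area $O(\eps^{2/(1-\nu)})=O(\tau^2)$. Discarding steps longer than $\delta$ therefore changes $\cT_nf$ by $O(\tau^2\|f\|_\infty)$ in $L^1$.

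\emph{The outer zone.} For $y$ in the outer zone and small $\tau$, the ball $B(y,2\delta)$ meets at most one side. We extend functions evenly across it and cut them off smoothly outside $B(y,\delta)$. The cutoff affects the Gaussian expectations below by $O(\tau^\infty)$. Put
\[
\cE(y):=\delta^2\rho^{-2}+\delta\rho^{-1}\mathbf 1_{\{\operatorname{dist}(y,\partial\Omega)<\delta\}}.
\]
If $|D^jf|\le C\rho^{\gamma-j}$ for $j\le2$, then Taylor's formula, or the Lipschitz bound next to a wall, gives
\begin{equation}\label{eq:avg}
|\E f(y+\sqrt sZ)-f(y)|\le C\rho^\gamma\cE,\qquad 0\le s\le\tau .
\end{equation}
Direct integration gives
\begin{equation}\label{eq:Eint}
\int_{\rho\ge\ell}\cE\lesssim\tau,\qquad
\int_{\rho\ge\ell}\delta^2\rho^{2\nu-2}\cE\le C\delta^4\ell^{2\nu-2}=C\tau^{1+\nu}L^{-2}\quad\text{if }\nu<1 .
\end{equation}
A smooth function satisfying the Neumann condition has a $C^{2,1}$ even extension. With $\xi:=\eps Z$, it obeys
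\begin{equation}\label{eq:gauss}
\E f(y+\xi)-f(y)=\frac12\int_0^\tau\E\Delta f(y+\sqrt sZ)\dd s,\qquad
\E[\nabla f(y+\xi)\cdot\xi]=\tau\,\E\Delta f(y+\xi).
\end{equation}

\begin{lemma}[Outer consistency]\label{lem:outer}
Let $|\zeta|\le C$ on $\Omega$. On $\{\rho\ge\ell/2\}$ let $\zeta$ be smooth and satisfy the Neumann condition, with $|D^j\zeta|\le C\rho^{\nu-j}$ for $j=1,2$ and $|D^j\Delta\zeta|\le C\rho^{-j}$ for $j\le2$. Then the $L^1$ norm of $\cT_n(w\zeta)-w\zeta-\tau\cA(w\zeta)$ over the outer zone is $o(\tau^{1+\nu})$ if $\nu<1$, and is $\lesssim\tau^2$ if $\nu=1$.
\end{lemma}

\begin{proof}
Write $\psi:=-u=\log w$. A short step ending at $y$ unfolds to a segment from $y+\xi$ to $y$. Apart from the long steps,
\[
\cT_n(w\zeta)(y)=w(y)\,\E[\zeta(y+\xi)e^\Theta],\qquad
\Theta:=\psi(y+\xi)-\psi(y)-\nabla\psi(y+\xi)\cdot\xi-\tfrac\tau2|\nabla\psi(y+\xi)|^2,
\]
with the expectation restricted to $|\xi|\le\delta$. By \eqref{eq:der}, $\Theta=O(\delta^2\rho^{\nu-2})$, and $\Theta$ differs from an even function of $\xi$ by $O(\delta^3\rho^{\nu-3})$. So both $\E\Theta^2$ and $\E[(\zeta(y+\xi)-\zeta(y))\Theta]$ are $O(\delta^4\rho^{2\nu-4})$, and
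\[
\E[\zeta(y+\xi)e^\Theta]=\E\zeta(y+\xi)+\zeta(y)\E\Theta+O(\delta^2\rho^{2\nu-2}\cE).
\]
The functions $\Delta\zeta$, $|\nabla\psi|^2$ and $\Delta\psi=\Delta w/w-|\nabla\psi|^2$ satisfy the hypothesis of \eqref{eq:avg} with $\gamma=2\nu-2$. By \eqref{eq:gauss}, and with the same error,
\[
\E\zeta(y+\xi)=\zeta+\tfrac\tau2\Delta\zeta,\qquad
\E\Theta=-\tfrac\tau2(\Delta\psi+|\nabla\psi|^2)=-\tfrac\tau2\Delta w/w .
\]
Now use \eqref{eq:conj} and \eqref{eq:Eint}.
\end{proof}

\emph{The inner zones.} At a vertex we use the stretched variable $(x-v)/\eps$. The inner zone becomes $\{r<L^A\}$, $L^1$ norms are divided by $\tau$, and the displacement is a unit Gaussian with mean $\beta:=\eps b$. As an $L^1$-valued function of its mean, the Gaussian density has bounded derivatives of all orders. We expand it in $\beta$, and use that the billiard flow is reversible and preserves Lebesgue measure. For $|f|\le C$ this gives
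\begin{equation}\label{eq:inner}
\|\cT_nf-Pf-B_\beta f-B^{(2)}_\beta f\|_{L^1(r<L^A)}\le C\int_{r<2L^A}|\beta|^3+C\tau,
\end{equation}
where $f$ is restricted to $\{r<2L^A\}$ in the last three terms and, on the unfolded surface,
\[
B_\beta f(y):=-\E[(f\beta)(y+Z)\cdot Z],\qquad
B^{(2)}_\beta f(y):=\tfrac12\E[(f\,\beta\otimes\beta)(y+Z):(Z\otimes Z-\mathrm{Id})].
\]
The term $C\tau$ accounts for the long steps. The $L^1(W_v)$ norms of $B_\beta f$ and $B_\beta^{(2)}f$ are at most $C\int|f||\beta|$ and $C\int|f||\beta|^2$. Since $\nu_v>\frac12$, the function $|\nabla h_{\nu_v}|^3$ is locally integrable. Extending $f$ and $\beta$ beyond $r=2L^A$ with polynomial growth changes \eqref{eq:inner} by $O(\tau^\infty)$.

\subsection{Convergence for square-integrable data}

\begin{lemma}\label{lem:lax}
Let $S\in C([0,T];L^2)$, and let $\zeta\in C([0,T];L^2)$ be a mild Neumann solution of $(\partial_t-\frac12\Delta+V)\zeta=S$. If $f_0=(w\zeta)(0)$ and $f_{n+1}=\cT_nf_n+\tau(wS)(t_n)$, then $f_N\to(w\zeta)(T)$ in $L^1$.
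\end{lemma}

\begin{proof}
Let $\varphi$ be a Neumann eigenfunction. Then $\cT_n(w\varphi)-w\varphi-\tau\cA(w\varphi)=o(\tau)$ in $L^1$. On the outer zone this is Lemma~\ref{lem:outer}. On an inner zone $w\varphi$ is constant up to $O(\ell^\nu)$ and $\cA(w\varphi)$ is bounded, so \eqref{eq:inner} gives a bound $\lesssim\tau\eps^\nu$.

Let $\Pi$ project onto the first $J$ eigenfunctions. The coefficients of $\Pi\zeta$ are $C^1$ in time, and $\Pi\zeta$ solves the equation with source $\Pi S+V\Pi\zeta-\Pi(V\zeta)$. By \eqref{eq:conj}, the sequence $(w\Pi\zeta)(t_n)$ satisfies the recursion with this source, up to $o(\tau)$ per step. As $J\to\infty$, the source tends to $S$ and $\Pi\zeta$ tends to $\zeta$, both in $C([0,T];L^2)$. The contraction property gives the claim, on letting first $\tau\to0$ and then $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:euler}}\label{app:euler}

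\emph{Step 1: the approximate solution.} At a vertex with $\mu:=\nu_v<2$, abbreviate $h:=h_\mu$, $m_v:=m(t,v)$, $k:=k_v[m]$, $a:=-k_v[u]$ and $q:=q_v$. By Lemma~\ref{lem:corr},
\[
\Phi:=(k\chi-am_v\widetilde\chi)\cos\mu\theta=q\,h_{-\mu}+O(e^{-cr})\qquad(r\ge1).
\]
In the original variables set
\[
\Psi_v:=\frac{w\,\eta}{w(t,v)}\Big(\eps^\mu\Phi(t,r/\eps,\theta)+\eps^{2\mu}\mu aq\log\max\{r,\eps\}\Big),\qquad
\overline m:=m+\sum_{\nu_v<2}\Psi_v .
\]
The function $\overline m$ and its time derivatives are bounded uniformly in $\tau$. Moreover
\begin{equation}\label{eq:Psi}
\Psi_v=\tau^\mu wY_v+O(\tau^\infty)\ \text{ on }\{\rho\ge\ell/2\},\qquad
\sup_t\|\tau^{-\mu}\Psi_v-wY_v\|_{L^1}\to0 .
\end{equation}
We estimate the residual $\varrho_n:=\cT_n\overline m(t_n)-\overline m(t_{n+1})$.

On $\{\rho\ge\ell/2\}$ we have $\tau^\mu|D^jY_v|\le C\rho^{\mu-j}$, and $\Delta Y_v$ is smooth and vanishes near the vertices. So Lemma~\ref{lem:outer} applies to $\overline m/w$, after the $O(\tau^\infty)$ term in \eqref{eq:Psi} is removed. With \eqref{eq:conj},
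\begin{equation}\label{eq:resout}
\varrho_n=-\tau\sum_{\nu_v<2}\tau^{\nu_v}wS_v\quad\text{on the outer zone},
\end{equation}
up to the error of that lemma.

\emph{Step 2: the first inner order.} In an inner zone $\overline m(t_{n+1})-\overline m(t_n)=O(\tau)$. If $\nu_v\ge2$, Lemma~\ref{lem:reg} gives $|\overline m-m(t,v)|+|\beta|\lesssim\eps^2$ for stretched radii $r<2L^A$. By \eqref{eq:inner}, such a zone contributes $\lesssim\tau^2$ to $\|\varrho_n\|_{L^1}$. If $\mu=\nu_v<2$, then in the stretched variable
\[
\overline m=m_v+\eps^\mu(kh+\Phi),\qquad \beta=\eps^\mu a\nabla h,
\]
with errors $\lesssim\eps^{\min(2,2\mu)}$. By \eqref{eq:defects}, the coefficient of $\eps^\mu$ in $\varrho_n$ is
\[
(P-I)(kh+\Phi)+am_vB_{\nabla h}1=\big(kg-(kg-am_v\widetilde g)-am_v\widetilde g\big)\cos\mu\theta=0 .
\]
This zone therefore contributes $\lesssim\tau^{1+\min(1,\mu)}$.

If $\Omega$ is convex, then all $\nu_v>1$, and we have shown $\|\varrho_n\|_{L^1}\lesssim\tau^2$. Summing over $n$ and using \eqref{eq:Psi} proves (i). From now on $\nu<1$. The vertices outside $\Gamma_*$ contribute $o(\tau^{1+\nu})$, both in their inner zones and in \eqref{eq:resout}.

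\emph{Step 3: the second inner order.} Let $v\in\Gamma_*$. By Lemma~\ref{lem:reg}, the terms of degree $2\nu$ in $m=wz$ and in $\psi=\log w$ are
\[
m_2=a(k-am_v)h^2+c_1(t)h_{2\nu},\qquad \psi_2=-\tfrac12a^2h^2+c_2(t)h_{2\nu}.
\]
Put $f:=m_2+ah\Phi+\nu aq\log\max\{r,1\}$. In the stretched variable, with errors $\lesssim\eps^{\min(2,3\nu)}$,
\[
\overline m=m_v+\eps^\nu(kh+\Phi)+\eps^{2\nu}(f+\nu aq\log\eps),\qquad
\beta=\eps^\nu a\nabla h+\eps^{2\nu}\nabla\psi_2 .
\]
Since $P-I$ annihilates constants, \eqref{eq:inner} gives $\varrho_n=\eps^{2\nu}G_v+o(\eps^{2\nu})$ in $L^1(r<L^A)$, where
\[
G_v:=(P-I)f+aB_{\nabla h}(kh+\Phi)+m_vB_{\nabla\psi_2}1+m_va^2B^{(2)}_{\nabla h}1 .
\]
This function on $W_v$ does not depend on $\tau$. It has three properties.

First, $G_v=G^0(t,r)+G^2(t,r)\cos2\nu\theta$. Indeed, each term commutes with the rotations of the unfolded surface and with $\theta\mapsto-\theta$. Each is either bilinear in inputs of angular frequency $\pm\nu$, or linear in an input of frequencies $0$ and $\pm2\nu$.

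Second, $t\mapsto G_v(t)$ is continuous into $L^1(W_v)$. For large $r$ we may replace $\Phi$ by $qh_{-\nu}$, with an exponentially small error. Taylor's formula then gives $G_v=\diver\Xi+O(r^{2\nu-4})$, uniformly in $t$, where
\begin{align*}
\Xi&:=\tfrac12\nabla\big(m_2+aq\,hh_{-\nu}+\nu aq\log r\big)-a(kh+qh_{-\nu})\nabla h-m_v\nabla\psi_2\\
&\phantom{:}=\big(\tfrac12c_1-m_vc_2\big)\nabla h_{2\nu}+\tfrac12aq\big(h\nabla h_{-\nu}-h_{-\nu}\nabla h+\nu\nabla\log r\big).
\end{align*}
The functions in the last line are harmonic, so $\diver\Xi=0$. As $r^{2\nu-4}$ is integrable at infinity, the claim follows.

Third, $\int_{W_v}G_v=0$. Test against $\eta_R:=\eta(r/R)$. On radial functions $P$ is the planar Gaussian convolution, and
\[
\int\eta_RB_\beta f'=\int f'\,\beta\cdot\nabla P\eta_R,\qquad
\int\eta_RB^{(2)}_\beta1=\frac12\int D^2P\eta_R[\beta,\beta]
\]
for the functions $f'$ and fields $\beta$ that occur in $G_v$. On an annulus $r\sim R$ we have $(P-I)\eta_R=\frac12\Delta\eta_R+O(R^{-4})$, $\nabla P\eta_R=\nabla\eta_R+O(R^{-3})$ and $D^2P\eta_R=O(R^{-2})$, and off it these functions have Gaussian tails. Hence
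\[
\int G_v\eta_R=-\int\Xi\cdot\nabla\eta_R+O(R^{2\nu-2}).
\]
The integral on the right vanishes, because the flux of $\Xi$ through each arc $\{r=\text{const}\}$ is
\[
\tfrac12aq\int_0^{\omega_v}(\nu-2\nu\cos^2\nu\theta)\dd\theta=0 .
\]
Letting $R\to\infty$ proves the claim.

\emph{Step 4: the second order averages out.} We have $\|P^JG_v(t)\|_{L^1(W_v)}\to0$ as $J\to\infty$. For $G^0$ this is the decay of the planar heat flow on integrable data of zero mass. For $G^2$, the symmetry of the kernel gives $\langle1,|K_{2\nu}^JG^2|\rangle\le\langle|K_{2\nu}|^J1,|G^2|\rangle$, which tends to zero by Lemma~\ref{lem:corr} and dominated convergence. The convergence is uniform in $t$, since $\{G_v(t)\}$ is compact in $L^1$ and $P$ is a contraction.

For $G\in L^1(W_v)$, write $G^\eps:=\eps^{-2}G((\cdot-v)/\eps)\mathbf 1_{\{|\cdot-v|<\ell\}}$. Since $\beta\to0$ pointwise in the stretched variable, dominated convergence gives $\|\cT_nG^\eps-(PG)^\eps\|_{L^1}\to0$, uniformly in $n$ and on compact sets of $G$. Apply this $J$ times, use contraction for the later steps, and let $J\to\infty$ after $\tau\to0$. The last $J$ indices contribute only $O(J\tau)$, so
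\begin{equation}\label{eq:averaged}
\tau\sum_{n<N}\|\cT_{N-1}\cdots\cT_{n+1}G_v(t_n)^\eps\|_{L^1}\to0 .
\end{equation}

\emph{Step 5: the limit.} Put $d_n:=\tau^{-\nu}(M_n-\overline m(t_n))$. By \eqref{eq:Psi} and Steps 1--3, we have in $L^1$
\[
d_0=-(wY)(0)+o(1),\qquad
d_{n+1}=\cT_nd_n-\tau(wS)(t_n)+\tau\sum_{v\in\Gamma_*}G_v(t_n)^\eps+o(\tau).
\]
Here \eqref{eq:resout} has been extended to the inner zones, on which the integral of $|S|$ tends to zero. Lemma~\ref{lem:lax} and \eqref{eq:averaged} give $d_N\to-(wY^{\mathrm{reg}})(T)$, while $\tau^{-\nu}(\overline m-m)(T)\to(wY)(T)$. This is the expansion in (ii). By \eqref{eq:ultra} and Duhamel's formula, $Y^{\mathrm{reg}}(T)$ is bounded. Since $w/w(t,v)=1+O(r^\nu)$, \eqref{eq:esing} follows. \qed

\subsection{Proof of Theorem~\ref{thm:cure}}\label{app:cure}

\emph{The transition operator.} Let $\widehat P$ be the kernel of one proposal on $\Omega$. Without the flip it is symmetric, by the reversibility of the billiard. The flip at $v$ adds $p_v(|x-v||y-v|/\tau)\,(P^{\mathrm s}(x,y^*)-P^{\mathrm s}(x,y))$, where $P^{\mathrm s}$ counts the steps shorter than $r_0$ between points of $B(v,r_0)$. As $P^{\mathrm s}(x,y^*)=P^{\mathrm s}(x^*,y)=P^{\mathrm s}(y,x^*)$, the kernel $\widehat P$ is symmetric.

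Write $w_n:=w(t_n)$ and $z_n:=z(t_n)$. Since $p_v(x)\le Ce^{-x}$, a proposal moves farther than any fixed distance with probability $O(\tau^\infty)$. The function $w$ is uniformly continuous and bounded below. So the acceptance probability averages to $\frac12+o(1)$, which gives the count of proposals. The minimum with $1$ changes the transition law by $O(\tau^\infty)$ in total variation, and we drop it. The transition kernel is then $\widehat P(x,y)w_{n+1}(y)/\widehat Pw_{n+1}(x)$. Its action on densities is an $L^1$ contraction, given by
\begin{equation}\label{eq:doob}
w_n\zeta\ \longmapsto\ w_{n+1}\widehat P(\vartheta_n\zeta),\qquad \vartheta_n:=w_n/\widehat Pw_{n+1}.
\end{equation}

\emph{Layers.} Write $f\simeq f'$ if $\|f-f'\|_{L^1}\lesssim\tau^2$. A \emph{layer} is a finite sum of terms, each attached to a vertex, of the form
\begin{equation}\label{eq:layer}
c(t)\,\eps^\lambda\,\eta\,f(r/\eps)\cos\mu\theta,\qquad \mu\in\nu_v\mathbb N,\quad\mu>0,\quad\lambda>1,\quad\lambda+\mu>2,
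\end{equation}
with $c$ smooth and $f$ of Gaussian decay. A layer is $O(\eps)$ in $L^\infty$ and $O(\eps^3)$ in $L^1$. Its product with $\tau$, with $\rho$ or with another layer is $\simeq0$. By \eqref{eq:Khat} and $|\widehat K_\mu|\le K_0$, the operator $\widehat P$ maps layers to layers, up to $O(\tau^\infty)$.

\emph{The residual.} For $f\in\{w,z\}$ we claim
\begin{equation}\label{eq:Phat}
\widehat Pf\simeq f+\tfrac\tau2\Delta f+\Lambda_f,\qquad
\Lambda_f:=\sum_v\sum_{0<\mu<2}f_\mu(t)\,\eps^\mu\eta\,\widehat g_\mu(r/\eps)\cos\mu\theta,
\end{equation}
with $\widehat g_\mu:=(\widehat K_\mu-Q_1)r^\mu$. The inner zones have area $\lesssim\tau$, and there the error is $\lesssim\tau$ pointwise by Lemma~\ref{lem:reg}. In the outer zone, $\Lambda_f$ and the flip probability are $O(\tau^\infty)$, and \eqref{eq:avg}--\eqref{eq:gauss} apply to $\Delta f$ with $\gamma=0$. The same splitting gives $\tau\widehat P(Vz)\simeq\tau Vz$, because $|D^j(Vz)|\le C\rho^{-j}$.

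At a re-entrant vertex $\widehat g_{\nu_v}=0$. All other exponents in $\Lambda_f$ exceed $1$, so $\Lambda_f$ is a layer. By \eqref{eq:hc} and \eqref{eq:Phat}, $\widehat Pw_{n+1}\simeq w_n(1+\tau V)+\Lambda_w$. Both sides are bounded above and below, so
\[
\vartheta_n\simeq1-\tau V-\Lambda_w/w,\qquad
\widehat P(\vartheta_nz_n)-z_{n+1}\simeq\Lambda_z-\widehat P(\Lambda_wz/w).
\]
At a convex vertex $z/w=c_0(t)+O(r)$. At a re-entrant vertex $z/w=c_0(t)+c_1(t)h_{\nu_v}+O(r)$, and the terms of $\Lambda_w$ have $\mu\ge2\nu_v$. Multiplying such a term by $h_{\nu_v}$ gives terms \eqref{eq:layer} with $\lambda=\mu+\nu_v$ and frequencies $\mu\pm\nu_v>0$. Hence there is a layer $\Lambda$ with
\begin{equation}\label{eq:reslayer}
\widehat P(\vartheta_nz_n)-z_{n+1}\simeq\Lambda(t_n).
\end{equation}

\emph{The corrector.} In each term \eqref{eq:layer} of $\Lambda$, replace $f$ by its corrector for $\widehat K_\mu$ from Lemma~\ref{lem:corr}. Call the resulting sum $\zeta$. Its terms are bounded by $C\eps^\lambda(1+r/\eps)^{-\mu}$, so $\|\zeta\|_{L^\infty}\le C\eps$ and $\|\zeta\|_{L^1}+\|\partial_t\zeta\|_{L^1}\le C\tau$. It follows that $\vartheta_n\zeta(t_n)\simeq\zeta(t_n)\simeq\zeta(t_{n+1})$.

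For $\rho<r_0/8$, the corrector equation gives $(\widehat P-I)\zeta=-\Lambda+O(\tau^\infty)$. For $\rho>r_0/16$, we have $\Lambda=O(\tau^\infty)$, and each term of $\zeta$ is a bounded multiple of $\eps^{\lambda+\mu}\eta h_{-\mu}$ up to $O(\tau^\infty)$. This function is smooth on the unfolded surface, so $(\widehat P-I)\zeta=O(\tau^2)$ for $\rho\ge r_0/8$. Thus $(\widehat P-I)\zeta\simeq-\Lambda$.

Together with \eqref{eq:reslayer}, this shows that $w(z+\zeta)$ satisfies the recursion \eqref{eq:doob} with residual $\simeq0$. It differs from $m$ by $O(\tau)$ in $L^1$, and summing the residuals proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:both}}\label{app:both}

(i) The flip depends only on the starting point, the displacement and an independent coin. Its probability is $O(\tau^\infty)$ for short steps that end in the outer zone. So Lemmas~\ref{lem:outer} and~\ref{lem:lax} are unchanged, and \eqref{eq:inner} holds with the flipped operators. In these, the kernel carries the factor $1-2p_v(rs)$ on outputs of odd mode, and is unchanged on outputs of even mode.

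Let $\mu=\nu_v<1$. The first defect in \eqref{eq:defects} becomes zero. For the second, complex notation gives $\nabla h_\mu(y')\cdot(y'-y)=\mu\operatorname{Re}(y'^\mu-yy'^{\mu-1})$. So $\widetilde g$ is replaced by
\begin{align*}
g^\sharp(r)&=\mu\int_0^\infty(1-2p_v(rs))\big(s^\mu K_\mu(r,s)-rs^{\mu-1}K_{\mu-1}(r,s)\big)s\dd s\\
&=\mu r\int_0^\infty e^{-(r^2+s^2)/2}\big(I_{\mu-1}-(1-2p_v)\tI_{\mu-1}\big)(rs)\,s^\mu\dd s,
\end{align*}
where we used $\widehat K_\mu=Q_1$ and \eqref{eq:weber} at the orders $\mu$ and $\mu-1$. Since $-\frac12<\mu-1<0$, the definition of $\tI_{\mu-1}$ and \eqref{eq:schlafli} give $0<\tI_{\mu-1}<I_{\mu-1}$. The bracket is therefore positive, and it is at most $C(1+(rs)^{\mu-1})$. Thus $g^\sharp$ is positive and has Gaussian decay.

Lemma~\ref{lem:corr} with $K=Q_1$ gives a corrector $\chi^\sharp$ with constant $\widehat\kappa_\mu:=\mu^{-1}\langle r^\mu,g^\sharp\rangle>0$. Take $\Phi:=-am_v\chi^\sharp\cos\mu\theta$ at the re-entrant vertices in Appendix~\ref{app:euler}. The cancellation in Step 2 holds by construction. The function $G_v$ has only even modes, and Steps 3--5 use $\Phi$ only through its frequency, its boundedness and its far field. They apply without change.

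(ii) Let $v\in\Gamma_*$ and $f_*:=\eta h_{-\nu}$. If $f$ satisfies the Neumann condition and the conclusions of Lemma~\ref{lem:reg}, Green's formula gives
\[
\pi k_v[f]=\int_\Omega(f\Delta f_*-f_*\Delta f),
\]
with $\Delta f_*$ taken pointwise. Both $f_*$ and $\Delta f_*$ lie in $L^2$. The eigenfunction expansion of $\eta h_\nu$ converges in the graph norm of the Neumann Laplacian, and $k_v[\eta h_\nu]=1$. So some eigenfunction $\varphi$, with $\frac12\Delta\varphi=-\lambda\varphi$, has $k_v[\varphi]\neq0$.

Take $F=0$, $u=0$ and $m=|\Omega|^{-1}+ce^{-\lambda t}\varphi$, with $c\ne0$ small. The acceptance probability is constant, so Algorithm~\ref{alg} without the flip has the law of \eqref{eq:euler}. Since $q_v(T)=\kappa_\nu k_v[m](T)\ne0$, Corollary~\ref{cor:sharp} applies. \qed

\end{document}
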